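# PARABOLIC EXPANSIONS OF CONVEX FUNCTIONS ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexandrov's theorem leaves out the kinks, boundary points and points of infinite curvature of a convex function, although minimizers often lie there. This paper proves that every closed, proper, convex function on $\mathbb R^n$ is parabolically regular at almost every point of the graph of its subgradient mapping, with respect to $n$-dimensional Hausdorff measure. At such points the parabolic derivatives in critical directions are described by a subspace, a quadratic form and a second fundamental form, as if a smooth active manifold were present. The parabolic difference quotients epi-converge almost everywhere along a subsequence of any given sequence of step sizes. A $\mathcal C^1$ example in the plane shows that the full limit can fail on a set of positive measure. Almost everywhere parabolic regularity follows also for prox-regular, subdifferentially continuous functions. For convex-composite problems with $\mathcal C^2$ data and almost every canonical perturbation, the strict parabolic optimality condition characterizes the local minimizers among the Karush–Kuhn–Tucker points.

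**Keywords:** Convex analysis, parabolic derivatives, second epi-derivatives, Alexandrov's theorem, generic optimality conditions

**AMS Subject Classification:** 26B25, 49J52, 52A20, 90C46

## 1. Introduction

A closed, proper, convex function $f:\mathbb R^n\to\overline{\mathbb R}$ has two kinds of generalized second derivative, which differ in the arcs along which $f$ is tested. The second epi-derivative $d^2f(x|v)(w)$, for $v\in\partial f(x)$, allows all arcs leaving $x$ with velocity $w$. The parabolic derivative $d^2f(x)(w|z)$, going back to Ben-Tal and Zowe [1], allows only arcs $x+\tau w+\frac12\tau^2z+o(\tau^2)$. The first kind leads to sufficient conditions for optimality. The second leads to necessary conditions containing a curvature term [2]. They fit together when
$$d^2f(x|v)(w)=\inf_z\big\{d^2f(x)(w|z)-\langle v,z\rangle\big\}\quad\text{whenever } df(x)(w)=\langle v,w\rangle. \tag{1.1}$$
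This is *parabolic regularity* of $f$ at $x$ for $v$ [3; 13.65].

Rockafellar discovered this duality for fully amenable functions [4]. In [5] he asked how far second-order expansions of a convex function reach beyond the classical points, and he closed by noting that the consequences of convexity for parabolic derivatives had not been explored. Since then (1.1) has been verified for second-order regular sets, cone-reducible sets and many composite functions, and it has become the basis of an extensive calculus [6], [7], [8]. Those results assume some structure beyond convexity.

Our aim is to show that, almost everywhere, no such assumption is needed. The measure in Alexandrov's theorem [9] is unsuitable here, since it ignores every point where $f$ is not twice differentiable. We use instead the Hausdorff measure $\mathcal H^n$ on $\operatorname{gph}\partial f$. A property that holds almost everywhere in this sense holds at almost every Alexandrov point, and also at the minimizers of $f-\langle v,\cdot\rangle$ for almost every $v$. From work of Mignot [10] and Rockafellar [11], $f$ is known to be twice epi-differentiable almost everywhere on this graph. That gives no control, beyond first order, on the arcs that realize the epi-derivative.

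Let $V$ be the subspace parallel to the affine hull of $\partial f(x)$. We prove in Theorem 4.3 that for almost every $(x,v)$ there are a subspace $U\subset V^\perp$, a quadratic form $q$ on $U$ and a quadratic mapping $Z:U\to V$ such that
$$d^2f(x|v)(w)=q(w)-\langle v,Z(w)\rangle,\qquad d^2f(x)(w|z)=q(w)+df(x)\big(z-Z(w)\big) \tag{1.2}$$
for $w\in U$. In the other critical directions both derivatives are $\infty$. In particular (1.1) holds.

Formulas like (1.2) are familiar when $f$ has a smooth ridge, as in the $\mathcal{VU}$-theory of [12], and such ridges are generic for semialgebraic functions [13]. For arbitrary convex functions the closest results we know are Alberti's theorem on the $\mathcal C^2$-rectifiability of singular sets [14] and its extension by Menne and Santilli [15]. They concern the points that here have $U=V^\perp$. The difficulty lies at points with $U\ne V^\perp$, where $f$ has infinite curvature along a direction in which it has no kink. Such points can carry all the minimizers under almost every tilt, as happens for primitives of singular increasing functions. They also behave differently. When $U=V^\perp$ the parabolic difference quotients converge as $\tau\searrow0$. In general we obtain convergence along subsequences, and Theorem 6.1 shows that this restriction is necessary.

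The main step is a sharpening of Mignot's linearization, with the error measured against the very eccentric sections of a conjugate function. It combines a covering argument, modeled on the cap coverings of [16], [17], with the weak-type Calderón–Zygmund inequality. A theorem of Caravenna and Daneri [18] then lets us vary $v$ within $\partial f(x)$.

## 2. Second derivatives along arcs and along parabolas

Unless stated otherwise, $f$ is closed, proper and convex. At $x\in\operatorname{dom}\partial f$ the subderivative $df(x)$ is the support function of $\partial f(x)$ [3; 8.30]. The second-order difference quotients are
$$\Delta^2_\tau f(x|v)(w)=\frac{f(x+\tau w)-f(x)-\tau\langle v,w\rangle}{\frac12\tau^2},$$
$$\Delta^2_\tau f(x)(w|z)=\frac{f(x+\tau w+\frac12\tau^2z)-f(x)-\tau\,df(x)(w)}{\frac12\tau^2}.$$
Their lower epi-limits as $\tau\searrow0$, in $w$ and in $z$ respectively, are $d^2f(x|v)$ and $d^2f(x)(w|\cdot)$. Twice epi-differentiability means that the first of these is an epi-limit.

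A direction $w$ is *critical* for $v$ if $df(x)(w)=\langle v,w\rangle$. In that case
$$\Delta^2_\tau f(x)(w|z)-\langle v,z\rangle=\Delta^2_\tau f(x|v)(w+\tfrac12\tau z), \tag{2.1}$$
so "$\le$" always holds in (1.1). For $v\in\operatorname{ri}\partial f(x)$ the critical directions form the subspace $V^\perp$. We write $\pi$ for the orthogonal projection onto $V$.

Let $g=(f+\frac12|\cdot|^2)^*$ and $P=\nabla g=(I+\partial f)^{-1}$. The mapping $P$ is nonexpansive, and $y\mapsto(P(y),y-P(y))$ is a bi-Lipschitz parameterization of $\operatorname{gph}\partial f$. Hence "almost every $(x,v)$" means "Lebesgue almost every $y=x+v$." The following is known; see [5; Theorems 2.8, 4.2, 4.3] and [11].

**Theorem 2.1** (Mignot, Rockafellar). *At almost every $y$ the mapping $P$ is differentiable, with a symmetric positive semidefinite Jacobian $H$. Then $f$ is twice epi-differentiable at $x=P(y)$ for $v=y-x$, with*
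$$\operatorname{dom}d^2f(x|v)=\operatorname{rge}H,\qquad d^2f(x|v)(He)=\langle He,\,e-He\rangle .$$
*This value is the limit of $\Delta^2_\tau f(x|v)(w_\tau)$ for $w_\tau=[P(y+\tau e_\tau)-x]/\tau$ and any $e_\tau\to e$.*

Two Lipschitz mappings have equal Jacobians almost everywhere on the set where they agree. Therefore, for closed, proper, convex $f_1$ and $f_2$,
$$d^2f_1(x|v)=d^2f_2(x|v)\quad\text{for almost every }(x,v)\in\operatorname{gph}\partial f_1\cap\operatorname{gph}\partial f_2. \tag{2.2}$$

The sets $P^{-1}(x)=x+\partial f(x)$ are the projections of the faces of the graph of $g$. The main theorem of [18] says that, when Lebesgue measure is disintegrated along the faces of a finite convex function, almost every conditional measure is equivalent to the Hausdorff measure of the dimension of its face. We use it in this form.

**Theorem 2.2** (Caravenna, Daneri). *Let $N\subset\operatorname{gph}\partial f$ be negligible. For almost every $(x,v)$ one has $v\in\operatorname{ri}\partial f(x)$, and the vectors $v'$ with $(x,v')\notin N$ are dense in $\partial f(x)$.*

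Two elementary facts will also be needed.

**Proposition 2.3.** *Let $v\in\operatorname{ri}\partial f(x)$, and let $c>0$ be such that $v+(c\mathbb B\cap V)\subset\partial f(x)$. For all $v'\in\partial f(x)$,*
$$\Delta^2_\tau f(x|v)(w)\ge 2c|\pi w|/\tau,\qquad \Delta^2_\tau f(x|v')\le\big(1+|v'-v|/c\big)\Delta^2_\tau f(x|v). \tag{2.3}$$
*The set $U=\operatorname{dom}d^2f(x|v)$ lies in $V^\perp$ and is the same for all $v\in\operatorname{ri}\partial f(x)$. For $w\in U$, the function $v\mapsto d^2f(x|v)(w)$ is finite and concave on $\operatorname{ri}\partial f(x)$. If $f$ is twice epi-differentiable at $x$ for a dense set of $v$ in $\operatorname{ri}\partial f(x)$, it is so for all of them.*

**Proof.** The first inequality is the subgradient inequality for $v+c\,\pi w/|\pi w|$. The second follows because the two quotients differ by $2\langle v-v',\pi w\rangle/\tau$. A lower limit of affine functions of $v$ is concave. The remaining assertions follow by taking lower and upper epi-limits in (2.3), with $c$ chosen locally uniformly in $v$. □

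**Proposition 2.4.** *Let $x\in\operatorname{dom}\partial f$, $w\in V^\perp$, $\tau^\nu\searrow0$, $z^\nu\to z$ and $df(x)(z')<\infty$. There exist $\tilde z^\nu\to z+z'$ with*
$$\Delta^2_{\tau^\nu}f(x)(w|\tilde z^\nu)\le\Delta^2_{\tau^\nu}f(x)(w|z^\nu)+df(x)(z')+o(1).$$

**Proof.** Subtracting an affine function and translating, we may suppose $x=0$ and $f\ge f(0)=0$. Choose $\zeta^\nu\to z'$ and $s^\nu>0$ with $f(s^\nu\zeta^\nu)/s^\nu\to df(0)(z')$. By repeating terms we can arrange that $\tau^\nu/s^\nu\to0$. Suppress $\nu$, and put $\xi=\tau w+\frac12\tau^2z^\nu$ and $\theta=\tau^2/2s$. Then
$$(1-\theta)\xi+\theta s\zeta=\tau w+\tfrac12\tau^2\tilde z,\qquad \tilde z=z^\nu+\zeta-\xi/s\to z+z'.$$
By convexity, $f$ is at most $f(\xi)+\frac12\tau^2f(s\zeta)/s$ at this point. □

## 3. Linearization measured against sections

In this section $g$ is any convex function on $\mathbb R^n$ with a 1-Lipschitz gradient. Fix $e\in\mathbb R^n$ and define, almost everywhere,
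$$D(v,h)=g(v+h)-g(v)-\langle\nabla g(v),h\rangle,\qquad A(v)=\langle\nabla^2g(v)e,e\rangle,$$
$$r_\tau(v)=\nabla g(v+\tau e)-\nabla g(v)-\tau\nabla^2g(v)e .$$
Mignot's theorem says that $r_\tau(v)=o(\tau)$. We'll need $\langle r_\tau(v),h\rangle=o(\tau^2)$ for vectors $h$ with $D(v+\tau e,h)\le\tau^2$. Where $\nabla^2g$ is singular these vectors can be far longer than $\tau$, and Mignot's estimate is not enough.

We begin with a covering. Let $G$ be strongly convex with a Lipschitz gradient, and let $\gamma>0$. Denote by $\ell_p$ the affine function tangent to $G$ at $p$. The *sections* of $G$ are the convex bodies
$$S_k(p)=\{G-\ell_p\le k\gamma\},\qquad k\ge1.$$
John's theorem gives a point $c_p$ and an ellipsoid $E_p$ centered at $0$ with $c_p+E_p\subset S_1(p)\subset c_p+nE_p$. Convexity gives $S_k(p)-p\subset k(S_1(p)-p)$, so
$$S_k(p)-S_k(p)\subset2knE_p,\qquad \operatorname{vol}S_k(p)\le(kn)^n\operatorname{vol}E_p. \tag{3.1}$$

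**Proposition 3.1.** *Let $\kappa=8n+5$ and let $B$ be bounded. There are finitely many $p_i\in B$ such that the sets*
$$\Omega_i=S_\kappa(p_i),\qquad E_i=E_{p_i},\qquad \Omega_i^\delta=\{u\mid u+\delta E_i\subset\Omega_i\}$$
*have the following properties, with constants depending only on the indicated parameters.*

(a) *Every $S_1(p)$ with $p\in B$ lies in some $\Omega_i$.*

(b) $\sum_i\operatorname{vol}\Omega_i\le C_n\operatorname{vol}\bigcup_i\Omega_i$.

(c) *For $0<\delta<1$, one has $\operatorname{vol}(\Omega_i\setminus\Omega_i^\delta)\le n\delta\operatorname{vol}\Omega_i$, and no point lies in more than $C_{n,\delta}$ of the sets $\Omega_i^\delta$.*

**Proof.** Suppose $u\in S_k(p)$ and $u+\theta E_{p'}\subset S_k(p')$. For $h\in\theta E_{p'}$ we have $G(u+h)+G(u-h)-2G(u)\le2k\gamma$. The same second difference can be computed from the nonnegative function $G-\ell_p$, which is at most $k\gamma$ at $u$. With (3.1) this gives
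$$u+\theta E_{p'}\subset S_{4k}(p),\qquad \theta E_{p'}\subset4knE_p. \tag{3.2}$$

Choose a maximal family of points $p_i\in B$ whose cores $K_i=c_{p_i}+\frac12E_i$ are disjoint. It is finite, because the cores lie in a bounded set and have volumes bounded below. Property (b) follows from (3.1).

For $p\in B$, the core $c_p+\frac12E_p$ meets some $K_i$ at a point $u$. By (3.2), $u+\frac12E_p$ lies in $S_1(p)\cap S_4(p_i)$, so $|\ell_p-\ell_{p_i}|\le4\gamma$ there. This affine function is then bounded by $4(2n+1)\gamma$ on $u+(n+\frac12)E_p$, a set containing $S_1(p)$. That proves (a).

The inclusion $(1-\delta)\Omega_i+\delta c_{p_i}\subset\Omega_i^\delta$ gives the first part of (c). If $u\in\Omega_i^\delta\cap\Omega_j^\delta$, then (3.2) shows that each of $E_i,E_j$ lies in $4\kappa n/\delta$ times the other. Thus $K_j\subset u+(8\kappa^2n^2/\delta)E_i$ and $\operatorname{vol}K_j\ge(\delta/8\kappa n)^n\operatorname{vol}E_i$. Disjointness of the cores bounds the number of such $j$. □

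The next estimate says that if one pure second derivative of a bounded convex function is nearly constant, the mixed derivative is nearly constant in that same direction. Let $Q=[-3,3]^2$ and $Q_0=[-1,0]\times[0,1]$.

**Proposition 3.2.** *Let $u(a,s)$ be convex on $Q$ with a Lipschitz gradient and $0\le u\le M$. For any constant $c$, put $\omega=\int_Q|u_{aa}-c|$ and*
$$R(a,s)=u_s(a+1,s)-u_s(a,s)-u_{as}(a,s).$$
*Then, with an absolute constant $C$,*
$$\operatorname{vol}\{(a,s)\in Q_0\mid |R(a,s)|>\varepsilon\}\le C\sqrt{\omega(M+\omega)}/\varepsilon .$$

**Proof.** Replacing $u$ by
$$\tilde u(a,s)=u(a,s)-(1-a)u(0,s)-a\,u(1,s)-\tfrac c2a(a-1)$$
doesn't change $R$. Since $\tilde u$ vanishes for $a=0$ and $a=1$, the $L^1(Q)$ norms of $\tilde u$, $\tilde u_a$ and $\tilde u_{aa}$ are at most $C\omega$. Up to a constant, $\tilde u(a,\cdot)$ is a combination with bounded coefficients of three convex functions having values in $[0,M]$. Hence $\int_{-2}^2(|\tilde u_s|+|\tilde u_{ss}|)\,ds\le CM$.

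Let $W=\chi\tilde u$, where $\chi$ is a fixed smooth cutoff supported in $(-2,2)^2$ and equal to 1 on $[-1,1]^2$. Then
$$\|W\|_1+\|W_{aa}\|_1\le C\omega,\qquad \|W_{ss}\|_1\le C(M+\omega).$$
The interpolation inequality $\|W_s\|_1^2\le C\|W\|_1\|W_{ss}\|_1$, with Chebyshev's inequality, takes care of the first two terms of $R$.

For the third, we use the weak-type inequality
$$\operatorname{vol}\{|W_{as}|>\varepsilon\}\le C\|W_{aa}+W_{ss}\|_1/\varepsilon,$$
valid for compactly supported $W\in W^{2,2}(\mathbb R^2)$ [19; Chapters II–III]. Applying it to $W(\sigma a,s)$ gives
$$\operatorname{vol}\{|W_{as}|>\varepsilon\}\le C\big(\sigma\|W_{aa}\|_1+\sigma^{-1}\|W_{ss}\|_1\big)/\varepsilon$$
for every $\sigma>0$. It remains to optimize in $\sigma$. □

**Theorem 3.3.** *Define*
$$\beta_{\tau,\lambda}(v)=\tau^{-2}\max\big\{|\langle r_\tau(v),h\rangle|\ \big|\ D(v+\tau e,h)+\tfrac\lambda2|h|^2\le\tau^2\big\}.$$
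*If $\lambda\searrow0$ and $\tau^2/\lambda\to0$, then $\beta_{\tau,\lambda}\to0$ in measure on bounded sets.*

**Proof.** Fix a ball $B_0$, and a larger ball $B$ containing $B_0+\tau e$ for all small $\tau$. Fix $\delta\in(0,\frac1{10})$ and $\varepsilon>0$. Apply Proposition 3.1 with
$$G=g+\tfrac\lambda2|\cdot|^2,\qquad \gamma=\big(n(1+|e|)\tau/\delta\big)^2\ge\tau^2 .$$
The diameters of the $\Omega_i$ are at most $2\sqrt{2\kappa\gamma/\lambda}$, which tends to 0. So they eventually lie in a fixed ball $B'$. For $\lambda\le1$ we have $S_1(p)\supset p+\sqrt\gamma\,\mathbb B$. Thus $\sqrt\gamma\,\mathbb B\subset nE_i$, and $\tau e\in\delta E_i$.

Let $h_{i1},\dots,h_{in}$ be the semi-axis vectors of $E_i$, and consider the sets
$$X_{ij}=\{v\in\Omega_i^{9\delta}\mid \delta|\langle r_\tau(v),h_{ij}\rangle|>\varepsilon\tau^2\}.$$
We claim that $\sum_{i,j}\operatorname{vol}X_{ij}\to0$. For $p\in\Omega_i^{7\delta}$ and $(a,s)\in Q$, the point $p(a,s)=p+a\tau e+s\delta h_{ij}$ lies in $\Omega_i^\delta$. The function
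$$u(a,s)=\tau^{-2}(G-\ell_{p_i})(p(a,s))$$
satisfies Proposition 3.2 with $M=\kappa\gamma/\tau^2$, which is independent of $\tau$ and $\lambda$. By Fubini's theorem, for almost every $p$ and almost every $(a,s)$,
$$u_{aa}=A(p(a,s))+\lambda|e|^2,\qquad R=\delta\tau^{-2}\langle r_\tau(p(a,s)),h_{ij}\rangle .$$

Let $\tilde A$ be any uniformly continuous function with values in $[0,|e|^2]$, and take $c=\tilde A(p)+\lambda|e|^2$. The corresponding quantity
$$\omega_{ij}(p)=\int_Q|A(p(a,s))-\tilde A(p)|\,da\,ds$$
is at most $36|e|^2$. For $(a,s)\in Q_0$ we have $X_{ij}-a\tau e-s\delta h_{ij}\subset\Omega_i^{7\delta}$. Integrating over $Q_0$ therefore gives
$$\operatorname{vol}X_{ij}\le C\int_{\Omega_i^{7\delta}}\sqrt{\omega_{ij}(p)}\,dp,$$
where from now on $C$ may depend on $n,e,\delta,\varepsilon,B'$. On the other hand, by parts (b) and (c) of Proposition 3.1,
$$\sum_{i,j}\int_{\Omega_i^{7\delta}}\omega_{ij}\le36n\sum_i\Big(\int_{\Omega_i^\delta}|A-\tilde A|+\operatorname{vol}\Omega_i\cdot\operatorname*{osc}_{\Omega_i}\tilde A\Big)\le C\|A-\tilde A\|_{L^1(B')}+o(1).$$
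The norm on the right can be made arbitrarily small. The Cauchy–Schwarz inequality and (b) now prove the claim.

Suppose $v\in B_0$ lies in no $X_{ij}$, and $v+\tau e$ lies in none of the layers $\Omega_i\setminus\Omega_i^{10\delta}$. Choose $i$ with $S_1(v+\tau e)\subset\Omega_i$. Then $v\in\Omega_i^{9\delta}$, and every $h$ in the definition of $\beta_{\tau,\lambda}(v)$ belongs to $2\kappa nE_i$ by (3.1). Hence $\beta_{\tau,\lambda}(v)\le2\kappa n^2\varepsilon/\delta$. The layers have total volume at most $10n\delta\,C_n\operatorname{vol}B'$. Since $\varepsilon$ is arbitrary for each $\delta$, and $\delta$ is arbitrary, the theorem follows. □

## 4. Parabolic expansions almost everywhere

Fix a sequence $\tau^\nu\searrow0$. Call $v\in\operatorname{ri}\partial f(x)$ *accessible* along this sequence if, for every $w\in U$ and $\varepsilon>0$, there is a bounded sequence $\{z^\nu\}$ with
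$$\limsup_\nu\,\Delta^2_{\tau^\nu}f(x|v)(w+\tfrac12\tau^\nu z^\nu)\le d^2f(x|v)(w)+\varepsilon. \tag{4.1}$$

**Proposition 4.1.** *Every sequence $\tau^\nu\searrow0$ has a subsequence along which $v$ is accessible for almost every $(x,v)\in\operatorname{gph}\partial f$.*

**Proof.** Adding $\frac12|\cdot|^2$ to $f$ affects neither accessibility nor negligible sets. So we may assume $f=g^*$ with $g$ as in Section 3. The graph is then parameterized by $v$, with $x=\nabla g(v)$. By Theorems 2.1 and 2.2 we may restrict attention to those $v\in\operatorname{ri}\partial f(x)$ at which $H=\nabla^2g(v)$ exists.

Fix $e$ and put $w=He$, so that $d^2f(x|v)(w)=A(v)$. Define
$$\varphi_\tau(z)=\Delta^2_\tau f(x|v)(w+\tfrac12\tau z)\ge0,\qquad m_{\tau,R}(v)=\min_{|z|\le R}\varphi_\tau(z).$$
The function $m_{\tau,R}$ is Borel measurable, being lower semicontinuous in $(v,w)$.

*Step 1: a penalized estimate.* The conjugate of $\xi\mapsto f(x+\xi)-f(x)-\langle v,\xi\rangle$ is $D(v,\cdot)$. Hence
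$$\min_z\Big\{\varphi_\tau(z)+\frac{\tau^2}{8\lambda}|z|^2\Big\}=\frac2{\tau^2}\sup_h\big\{\tau\langle w,h\rangle-D(v,h)-\lambda|h|^2\big\}. \tag{4.2}$$
Substitute $h=\tau e+h'$. Direct calculation gives
$$\tau\langle w,h\rangle-D(v,h)=\tau^2A(v)-D(v,\tau e)-\langle r_\tau(v),h'\rangle-D(v+\tau e,h'),$$
and $\lambda|h|^2\ge\frac\lambda2|h'|^2-\lambda\tau^2|e|^2$. If $\beta=\beta_{\tau,\lambda}(v)\le1$, then
$$-\langle r_\tau(v),h'\rangle-D(v+\tau e,h')-\tfrac\lambda2|h'|^2\le\beta\tau^2\quad\text{for all }h'.$$
On the set defining $\beta$ this is immediate. Outside that set, convexity along rays from $0$ makes the left side nonpositive. Thus (4.2) is at most
$$2A(v)-2\tau^{-2}D(v,\tau e)+2\lambda|e|^2+2\beta .$$
Under the conditions of Theorem 3.3, this bound tends to $A(v)$ in measure on bounded sets.

*Step 2: bounded corrections.* For every ball $B$ and $\varepsilon>0$ there is an integer $R$ with
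$$\limsup_{\tau\searrow0}\ \operatorname{vol}\{v\in B\mid m_{\tau,R}(v)>A(v)+\varepsilon\}\le\varepsilon. \tag{4.3}$$
Indeed, the corresponding statement for (4.2) holds with $\lambda=j\tau^2$ for some integer $j$. Otherwise we could select violating values $\tau_j<1/j$ and contradict Step 1. Where (4.2) is at most $A(v)+\varepsilon$, its minimizer satisfies $|z|^2\le8j(|e|^2+\varepsilon)$. This gives (4.3).

*Step 3: a bound independent of $\varepsilon$.* For an integer $k$, let $Y_k$ be the Borel set of $v$ such that, for all integers $R$,
$$\limsup_\nu\big[\min\{m_{\tau^\nu,k}(v),A(v)+1\}-m_{\tau^\nu,R}(v)\big]\le0. \tag{4.4}$$
We claim that $v\in Y_k$ when $k>(A(v)+1)/c$, with $c$ as in Proposition 2.3. It suffices to consider a subsequence on which $m_{\tau^\nu,R}(v)\le A(v)+1$ and the minimizers $z^\nu$ converge to some $z$. By (2.3), $|\pi z|<k$. Proposition 2.4 with $z'=\pi z-z\in V^\perp$, together with (2.1), yields $\tilde z^\nu\to\pi z$ with $\varphi_{\tau^\nu}(\tilde z^\nu)\le\varphi_{\tau^\nu}(z^\nu)+o(1)$. This proves the claim.

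By (4.3) and (4.4), the positive part of $m_{\tau^\nu,k}-A$ tends to 0 in measure on bounded subsets of $Y_k$. Take a diagonal subsequence along which it tends to 0 almost everywhere on $Y_k$, for every $k$ and every $e\in\mathbb Q^n$. For almost every $v$, (4.1) then holds for all $w\in H\mathbb Q^n$, a dense subset of $U$. Any other $w\in U$ is a convex combination of such vectors arbitrarily near to it. Since $d^2f(x|v)$ is continuous on $U$ and the quotients are convex, the same combination of the sequences $z^\nu$ gives (4.1) for $w$. □

**Proposition 4.2.** *Suppose the subgradients accessible along $\{\tau^\nu\}$ are dense in $\partial f(x)\neq\emptyset$. Let $w\in U$ and $\alpha(v)=d^2f(x|v)(w)$. Then $\Delta^2_{\tau^\nu}f(x)(w|\cdot)$ epi-converges to $\psi=d^2f(x)(w|\cdot)$, and*
$$\psi(z)=\sup_{v\in\operatorname{ri}\partial f(x)}\{\langle v,z\rangle+\alpha(v)\},\qquad \psi^*=-\alpha\ \text{ on }\operatorname{ri}\partial f(x). \tag{4.5}$$

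**Proof.** Every subsequence of these convex functions has a further subsequence that epi-converges [3; 7.6]. Let $\psi_0$ be such a limit. It is lower semicontinuous and convex, and (2.1) gives
$$\psi_0(z)\ge\psi(z)\ge\langle v,z\rangle+\alpha(v)\quad\text{for all }v\in\partial f(x).$$
For accessible $v$, (4.1) shows that $\inf_z\{\psi_0(z)-\langle v,z\rangle\}\le\alpha(v)$. Thus $\psi_0$ is proper, and $\psi_0^*=-\alpha$ at those $v$. Both functions are finite and convex on $\operatorname{ri}\partial f(x)$, so by continuity they agree throughout that set.

Proposition 2.4 gives $\psi_0(z+z')\le\psi_0(z)+df(x)(z')$, which implies $\operatorname{dom}\psi_0^*\subset\partial f(x)$. The conjugate of a closed convex function can be computed over the relative interior of its domain [20; Corollary 12.2.2]. Hence $\psi_0$ equals the supremum in (4.5). It follows that $\psi_0=\psi$ for every choice of subsequence. □

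We are now ready for the main result.

**Theorem 4.3.** *Let $f$ be closed, proper and convex on $\mathbb R^n$. Every sequence $\tau^\nu\searrow0$ has a subsequence for which the following is true at almost every $(x,v)\in\operatorname{gph}\partial f$. One has $v\in\operatorname{ri}\partial f(x)$, the set $U$ is a subspace of $V^\perp$, and there are a quadratic form $q$ on $U$ and a homogeneous quadratic mapping $Z:U\to V$ with these properties.*

(a) *For every $v'\in\operatorname{ri}\partial f(x)$, $f$ is twice epi-differentiable at $x$ for $v'$, and*
$$d^2f(x|v')(w)=\begin{cases}q(w)-\langle v',Z(w)\rangle&\text{if }w\in U,\\ \infty&\text{if }w\notin U.\end{cases}$$

(b) *For every $z\in\mathbb R^n$,*
$$d^2f(x)(w|z)=\begin{cases}q(w)+df(x)\big(z-Z(w)\big)&\text{if }w\in U,\\ \infty&\text{if }w\in V^\perp\setminus U.\end{cases}$$

(c) *For every $w\in U$, the quotients $\Delta^2_\tau f(x)(w|\cdot)$ epi-converge to $d^2f(x)(w|\cdot)$ along the subsequence. If $U=V^\perp$, they do so as $\tau\searrow0$.*

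*In particular $f$ is parabolically regular at $x$ for every $v'\in\operatorname{ri}\partial f(x)$, and for $w\in U$ the infimum in (1.1) is attained at $z=Z(w)$.*

**Proof.** Take the subsequence from Proposition 4.1. For $h\in\mathbb Q^n$ and rational $\rho>0$, let $f_{h,\rho}$ be the lower semicontinuous hull of the convex function
$$\xi\mapsto\inf_{c\in\mathbb R^n}\big\{\tfrac12f(\xi+c)+\tfrac12f(\xi-c)-\langle h,c\rangle+\rho|c|\big\}.$$
Let $N$ be a negligible subset of $\operatorname{gph}\partial f$ outside of which the conclusion of Theorem 2.1 holds, $v$ is accessible, and (2.2) holds for $f$ and each proper $f_{h,\rho}$. By Theorem 2.2, it suffices to treat a point $x$ for which
$$\Gamma=\{v\mid (x,v)\in\operatorname{gph}\partial f\setminus N\}$$
is dense in $\partial f(x)$.

By Theorem 2.1 and Proposition 2.3, $U$ is a subspace and $f$ is twice epi-differentiable at $x$ for all $v\in\operatorname{ri}\partial f(x)$. Proposition 4.2 gives the first assertion of (c). Fix $w\in U$, with $\alpha$ and $\psi$ as in that proposition. We'll show that the concave function $\alpha$ is affine on $\operatorname{ri}\partial f(x)$.

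Let $v\in\Gamma$ and $v\pm k\in\operatorname{ri}\partial f(x)$. Given $\varepsilon>0$, use (4.5) to choose $z_\pm$ with
$$\psi(z_\pm)-\langle v\pm k,z_\pm\rangle\le\alpha(v\pm k)+\varepsilon .$$
By epi-convergence there are $z^\nu_\pm\to z_\pm$ with $\Delta^2_{\tau^\nu}f(x)(w|z^\nu_\pm)\to\psi(z_\pm)$. Take any rational $\rho$ and $h$ with $|h-k|\le\rho$. The subgradient inequalities for $v\pm k$ give
$$\tfrac12f(\xi+c)+\tfrac12f(\xi-c)\ge f(x)+\langle v,\xi-x\rangle+\langle k,c\rangle .$$
Hence $f(x)+\langle v,\cdot-x\rangle\le f_{h,\rho}\le f$. So $f_{h,\rho}$ is proper, agrees with $f$ at $x$, and has $v$ as a subgradient there. Because $v\in\Gamma$, we have $d^2f_{h,\rho}(x|v)(w)=\alpha(v)$.

Now test the definition of $f_{h,\rho}$, with $\tau=\tau^\nu$, at
$$\xi=x+\tau w+\tfrac14\tau^2(z_+^\nu+z_-^\nu),\qquad c=\tfrac14\tau^2(z_+^\nu-z_-^\nu).$$
Since $\xi\pm c=x+\tau w+\frac12\tau^2z_\pm^\nu$, we get in the limit
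$$\alpha(v)\le\tfrac12\alpha(v+k)+\tfrac12\alpha(v-k)+\varepsilon+\rho|z_+-z_-| .$$
Let $\rho\searrow0$ and then $\varepsilon\searrow0$. By continuity the resulting inequality extends from $v\in\Gamma$ to all $v\in\operatorname{ri}\partial f(x)$. Thus $\alpha$ is convex as well as concave.

We can therefore write $\alpha(v)=q(w)-\langle v,Z(w)\rangle$ uniquely with $Z(w)\in V$. For $v\in\Gamma$ this is a quadratic form in $w\in U$, by Theorem 2.1. As $\Gamma$ affinely spans $\partial f(x)$, both $q$ and $Z$ are quadratic. That proves (a). Part (b) follows from (4.5) for $w\in U$, and from (2.1) for $w\in V^\perp\setminus U$.

Finally, suppose $U=V^\perp$, and let $v\in\operatorname{ri}\partial f(x)$, $w\in U$ and $\varepsilon>0$. Choose a simplex in $U$, having $w$ in its interior relative to $U$, whose vertices satisfy $d^2f(x|v)(w_i)\le d^2f(x|v)(w)+\varepsilon$. Twice epi-differentiability gives $w_{i,\tau}\to w_i$ with $\Delta^2_\tau f(x|v)(w_{i,\tau})\to d^2f(x|v)(w_i)$. By (2.3), $\pi w_{i,\tau}=O(\tau)$. For small $\tau$, $w$ is a convex combination of the vectors $w_{i,\tau}-\pi w_{i,\tau}\in U$, and the same combination of the $w_{i,\tau}$ is $w+O(\tau)$. Hence $v$ is accessible along every sequence, and Proposition 4.2 completes (c). □

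At interior points of the domain, the conclusion is an expansion in the ordinary sense.

**Corollary 4.4.** *At a point $x\in\operatorname{int}\operatorname{dom}f$ furnished by Theorem 4.3,*
$$f(x+\tau w+\tfrac12\tau^2z)=f(x)+\tau\,df(x)(w)+\tfrac12\tau^2\big[q(w)+df(x)(z-Z(w))\big]+o(\tau^2)$$
*uniformly on bounded subsets of $U\times\mathbb R^n$, as $\tau$ runs through the subsequence. If $U=V^\perp$, this holds as $\tau\searrow0$.*

**Proof.** Since $f$ is Lipschitz near $x$, the quotients are equi-Lipschitz in $z$ on bounded sets. So their epi-convergence is pointwise convergence. They are jointly convex on $U\times\mathbb R^n$, which makes the convergence uniform on bounded sets [20; Theorem 10.8]. □

For the indicator of a closed convex set $C$, necessarily $q=0$. Part (b) then says that at almost every point of the normal bundle, the outer second-order tangent set in a direction $w\in U$ is $Z(w)+T_C(x)$. Thus $Z$ serves as a second fundamental form of $C$.

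## 5. Strata, prox-regularity and optimality

Theorem 4.3 contains a version of Alexandrov's theorem on each singular stratum, with the classical statement as the case $k=n$. This is the part of our result that lies closest to [14] and [15].

**Corollary 5.1.** *For $\mathcal H^k$-almost every $x$ with $\dim\partial f(x)=n-k$, properties (a)–(c) of Theorem 4.3 hold with $U=V^\perp$.*

**Proof.** Let $N$ be a negligible set of points $y$ outside of which Theorems 2.1 and 4.3 apply. For each coordinate subspace of dimension $k$, choose a countable dense family of translates $\Pi$ with $\mathcal H^k(N\cap\Pi)=0$. If $\dim\partial f(x)=n-k$, the convex set $P^{-1}(x)$ meets one of these planes. By the area formula, $P$ maps the points of $\Pi$ that lie in $N$ or have $\operatorname{rank}\nabla P<k$ to an $\mathcal H^k$-negligible set. Every remaining $x$ is $P(y)$ for some $y\notin N$ with $\dim U=\operatorname{rank}\nabla P(y)\ge k=\dim V^\perp$. □

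Convexity can be weakened to prox-regularity, for which we follow the terminology of [3; 13.27, 13.28]. The local convexification used below is the one underlying variational convexity [21].

**Corollary 5.2.** *Let $f$ be lower semicontinuous, and prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Then (1.1) holds at $\mathcal H^n$-almost every $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$.*

**Proof.** Adding a multiple of $|\cdot-\bar x|^2$ doesn't affect the assertion. So we may assume that
$$f(x')\ge f(x)+\langle v,x'-x\rangle+\tfrac12|x'-x|^2 \tag{5.1}$$
for $x'$ in a closed ball $B$ around $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,\bar v)$. Let $\hat f=(f+\delta_B)^{**}$. For $v$ near $\bar v$, a minimizer $x$ of $f-\langle v,\cdot\rangle$ over $B$ is near $\bar x$, so (5.1) applies to it. Its right side is convex in $x'$ and hence minorizes $\hat f$. Consequently $\partial f$ and $\partial\hat f$ have the same graph near $(\bar x,\bar v)$, and $f(x)=\hat f(x)$ at the points of that common graph.

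Take such a point $(x,v)$ at which Theorem 4.3 holds for $\hat f$, and let $w$ be critical for $f$. Put $\alpha=d^2\hat f(x|v)(w)\le d^2f(x|v)(w)$. We need only show that the infimum in (1.1) is at most $\alpha$, and may assume $\alpha<\infty$. Set
$$\varphi^\nu(z)=\Delta^2_{\tau^\nu}\hat f(x|v)(w+\tfrac12\tau^\nu z)\ge0 .$$
For $\eta>0$, let $z^\nu$ minimize $\varphi^\nu+\eta|\cdot|^2$. By part (c) of the theorem,
$$\limsup_\nu\,[\varphi^\nu(z^\nu)+\eta|z^\nu|^2]\le\alpha+\eta|Z(w)|^2 .$$
Thus $\{z^\nu\}$ is bounded, and $\limsup_\nu\eta|z^\nu|=O(\sqrt\eta)$. Optimality gives
$$v-2\eta z^\nu\in\partial\hat f\big(x+\tau^\nu w+\tfrac12(\tau^\nu)^2z^\nu\big).$$
For small $\eta$ and large $\nu$ this is a point of the common graph, so $f=\hat f$ there. By (2.1), the infimum in (1.1) is at most $\alpha+\eta|Z(w)|^2$. Let $\eta\searrow0$. □

Returning to convex $f$, let $f_0:\mathbb R^m\to\mathbb R$ and $F:\mathbb R^m\to\mathbb R^n$ be $\mathcal C^2$. Consider the problem
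$$\text{minimize }\ f_0(u)-\langle a,u\rangle+f(F(u)+b)\ \text{ over }u\in\mathbb R^m. \tag{5.2}$$
When $f$ is an indicator, the infimum in the next statement is the curvature term of [2] and [6]. Generic results of this kind are known for nonlinear programs [22] and for semialgebraic data [13]. Here the convex function $f$ is arbitrary.

**Corollary 5.3.** *For almost every $(a,b)$, the following holds whenever*
$$x=F(u)+b,\qquad v\in\partial f(x),\qquad \nabla f_0(u)+\nabla F(u)^*v=a .$$
*Put $L=\nabla^2(f_0+\langle v,F\rangle)(u)$ and $J=\nabla F(u)$. Then $u$ is a local minimizer in (5.2) if and only if*
$$\langle L\xi,\xi\rangle+\inf_z\big\{d^2f(x)(J\xi|z)-\langle v,z\rangle\big\}>0 \tag{5.3}$$
*for every $\xi\ne0$ such that $J\xi$ is critical for $v$.*

**Proof.** With $y=x+v$, the conditions say that $\Psi(u,y)=(a,b)$ for the locally Lipschitz mapping
$$\Psi(u,y)=\big(\nabla f_0(u)+\nabla F(u)^*(y-P(y)),\ P(y)-F(u)\big).$$
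By the area formula, for almost every $(a,b)$ Theorems 2.1 and 4.3 apply at every solution, and the Jacobian
$$(\xi,e)\mapsto\big(L\xi+J^*(e-He),\ He-J\xi\big) \tag{5.4}$$
is invertible there. By Theorem 4.3, (5.3) says that
$$b_0(\xi)=\langle L\xi,\xi\rangle+d^2f(x|v)(J\xi)$$
is positive for all $\xi\ne0$. The change in the objective from $u$ to $u+\tau\xi$ is
$$\tfrac12\tau^2\Big[\langle L\xi,\xi\rangle+\Delta^2_\tau f(x|v)\big(\tfrac1\tau[F(u+\tau\xi)-F(u)]\big)+o(1)\Big],$$
uniformly for bounded $\xi$. This proves sufficiency.

Conversely, let $u$ be a local minimizer and $J\xi=He$. The second component of (5.4) is surjective. Brouwer's fixed point theorem therefore provides $(\xi_\tau,e_\tau)\to(\xi,e)$ with
$$F(u+\tau\xi_\tau)+b=P(y+\tau e_\tau).$$
The last assertion of Theorem 2.1 gives $b_0(\xi)\ge0$. So $b_0$ is a positive semidefinite form on $J^{-1}(U)$. If $b_0(\xi)=0$, then $L\xi+J^*(e-He)$ is orthogonal to $J^{-1}(U)$, and so belongs to $J^*(\ker H)$. After changing $e$ by an element of $\ker H$, the pair $(\xi,e)$ is annihilated by (5.4). Hence $\xi=0$. □

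## 6. Failure of convergence without subsequences

It is natural to ask whether part (c) of Theorem 4.3 could hold as $\tau\searrow0$ almost everywhere, without the condition $U=V^\perp$. It can't, even for differentiable functions of two variables.

**Theorem 6.1.** *There is a $\mathcal C^1$ convex function $f$ on $\mathbb R^2$ such that, for almost every $v\in\mathbb R\times(0,1)$, there exist $x$ and $w$ with $\nabla f(x)=v$ and*
$$d^2f(x|v)(w)\le\tfrac32,\qquad \limsup_{\tau\searrow0}\Delta^2_\tau f(x|v)(w)=\infty .$$

**Proof.** For $j\ge1$, put $\rho_j=2^{-j^2}$ and $\delta_j=1/4j^2$. Divide $[0,1]$ into *cells of level $j$*, of length $2\rho_j$. Number all cells $I_1,I_2,\dots$ level by level, and from left to right within each level. For a cell $I_i$ of level $j$ with midpoint $s_i$, define
$$\theta_i=100^{-i},\qquad m_i=\theta_i^2\rho_j/\delta_j,\qquad \omega_i=\theta_i/m_i,$$
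$$T_i(s)=(\rho_j-|s-s_i|)_+,\qquad C_i(s)=(s-s_i+\rho_j)_++2(s-s_i)_++(s-s_i-\rho_j)_+ .$$
Then $\omega_i\to\infty$, $\sum_{l>i}\theta_l\le\theta_i/99$ and $\sum_{l\ge i}m_l\le2m_i$. Let
$$\phi(a,s)=\sum_i m_i\big[C_i(s)+T_i(s)\sin\omega_ia\big].$$

The $i$th term is convex and piecewise linear in $s$, with its slope increasing by $4m_i$ in total across $I_i$. So $\phi$ is strictly convex in $s\in[0,1]$. Since $m_i\omega_i^2\rho_j=\delta_j$, and each $s$ is interior to at most one cell per level, $|\phi_{aa}|\le\sum_j\delta_j<\frac12$. Hence
$$f(a,b)=\max_{0\le s\le1}\big\{sb+\tfrac12a^2-\phi(a,s)\big\}$$
is convex. It is $\mathcal C^1$ because the maximizer is unique.

Let $s\in(0,1)$ be nondyadic, and put
$$x=(a,\phi_s(a,s)),\qquad \sigma=\partial_a\phi_s(a,s)=\sum_i\theta_iT_i'(s)\cos\omega_ia,\qquad w=(1,\sigma).$$
Then $v=\nabla f(x)=(a-\phi_a(a,s),s)$. The mapping $(a,s)\mapsto v$ is a homeomorphism of the strip that is bi-Lipschitz in $a$. It therefore suffices to prove the assertions for almost every $(a,s)$.

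The arc $\tau\mapsto(a+\tau,\phi_s(a+\tau,s))$ leaves $x$ with velocity $w$. Along it, $f$ exceeds its tangent function at $x$ by at most $\frac34\tau^2$. Thus $d^2f(x|v)(w)\le\frac32$.

For a lower bound along the straight line, use $s+h$ in the maximum defining $f$, and use convexity in $a$. This gives
$$f(x+\tau w)-f(x)-\tau\langle v,w\rangle\ge\tau R(h)-K(h), \tag{6.1}$$
where
$$R(h)=\sigma h-\phi_a(a,s+h)+\phi_a(a,s),\qquad K(h)=\phi(a,s+h)-\phi(a,s)-h\,\phi_s(a,s).$$

Put $h_j=2^j\rho_j$. For $j\ge2$, let $X_j$ be the set of $(a,s)$ such that

- $s$ is interior to the left half of a cell $I_i$ of level $j$;
- $\cos\omega_ia\ge\frac12$;
- $[s,s+h_j]$ contains no multiple of $\rho_{j-1}$.

Since $h_j/\rho_{j-1}\to0$, the proportion of any fixed rectangle of the strip occupied by $X_j$ tends to $\frac16$. By Lebesgue's density theorem, almost every $(a,s)$ belongs to infinitely many $X_j$.

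Take such a $j$, with its cell $I_i$, and let $h=h_j$. All terms of $\phi$ with index less than $i$ are affine on $[s,s+h]$, and they contribute nothing to $R$ or $K$. The $i$th term contributes $\theta_i(h+T_i(s))\cos\omega_ia\ge\theta_ih/2$ to $R$. Each later term contributes at most $2\theta_lh$ in absolute value. Consequently
$$R(h)\ge\theta_ih/3,\qquad K(h)\le8m_ih .$$
For $\tau=48m_i/\theta_i$, which tends to 0 as $j\to\infty$, (6.1) yields
$$\Delta^2_\tau f(x|v)(w)\ge\frac{\theta_i^2h}{144\,m_i}=\frac{2^j\delta_j}{144}\to\infty .\qquad\square$$

Because this $f$ is locally Lipschitz, adding $\frac12\tau^2z$ to the argument changes the quotients only by a bounded amount. Their upper epi-limit in $z$ is therefore identically $\infty$, whereas by Theorem 4.3 their lower epi-limit is finite for almost every such $v$. Thus parabolic regularity holds almost everywhere for every closed, proper, convex function, while parabolic epi-differentiability [3; 13.59] can fail on a part of $\operatorname{gph}\partial f$ of positive measure.
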